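# Nonlinear Hierarchical Independent Component Analysis: the smallest network of local steps is generically unique

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hierarchical Independent Component Analysis separates sources through a sequence of linear steps, each acting on two variables. We allow the steps to be arbitrary smooth invertible maps of $k\ge2$ variables, wired in an unknown way. A single such step is not identifiable, but we prove that a generic composition of them is. Assume that the data have a positive smooth density, that no step takes all its inputs from one earlier step, and that a certain non-zero polynomial in the derivatives of the steps vanishes on no open set. Then every smooth network of no larger size that yields independent components has the same architecture and, up to reparametrization, the same intermediate variables. A source produced by a step is identified up to a monotone transformation if and only if it is the only source that this step stores. The sources may be Gaussian, and no auxiliary variable is needed. For trees of non-degenerate pairwise steps we replace genericity with an explicit condition on bivariate densities, which also allows the top-level components to be dependent. The model is noiseless, and no rates of estimation are given.

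*Keywords:* Blind Source Separation, Identifiability, Multi-resolution analysis, Nonlinear Independent Component Analysis, Normalizing flows, Treelets

## 1. Introduction

A multi-resolution representation is usually computed by repeating a small operation: a few variables are transformed, some of the results are stored as details, and the others are passed on. In Treelets [15] this operation is a Principal Component Analysis of two variables. In the Hierarchical Independent Component Analysis (HICA) of Secchi, Vantini and Zanini [17] it is a linear Independent Component Analysis (ICA) of two variables. Components found in this way can have a physical meaning only if the data determine them. The theory in [17] covers noisy groups of variables that each carry one source, and leaves aside variables that mix several. We ask how much identifiability comes from the hierarchy itself. To find out, we drop linearity altogether.

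The setting is Blind Source Separation. Given a random vector $\mathbf X\in\mathbb R^p$, one looks for an invertible map $T$ such that
$$\mathbf S=T(\mathbf X) \tag{1}$$
has independent components. For linear $T$ the solution is unique, up to order and scale, when at most one source is Gaussian [3, 4]. For nonlinear $T$ there are infinitely many essentially different solutions, already for $p=2$ [9].

Several remedies are known. One is to observe an auxiliary variable that modulates the sources [10]. Another is to restrict $T$ to a special class, such as post-nonlinear maps [18], conformal maps [2], or piecewise affine maps with mixture priors [11, 20]. A third is structural sparsity [21], which requires each source to be the only common parent of some set of observed variables. This fails for multi-resolution representations, whose coarsest sources affect every variable. Multi-scale networks of small nonlinear invertible maps have been used as generative models [16], and none of these conditions is designed for them.

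We prove two results on such networks.

The first (Theorem 5) concerns networks of diffeomorphisms of $k$ variables, of any depth, in which no step takes all its inputs from one earlier step. If the steps are generic and the density of $\mathbf X$ is positive and smooth, the true network is the unique smallest smooth solution of (1), up to ambiguities that we list. Its architecture need not be known. The sources that are individually identifiable are exactly those stored one at a time, together with any variable that no step uses. Thus the rule of Treelets and HICA, to store one variable per step, is the rule that makes nonlinear sources identifiable.

The second (Theorem 9) concerns trees of pairwise steps. It requires that each merged variable depend on both its inputs, and that the log-densities of certain pairs nowhere have the form $A(y)+B(z)+F(a(y)+b(z))$. This condition takes the place of non-Gaussianity. Under it the result is unique even among continuous solutions, and the top-level components may be dependent.

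The closest earlier work is that of Kong et al. [13]. They identify the graph and the latent variables of nonlinear hierarchical causal models, assuming two pure children per latent variable, no directed path between siblings, and a span condition on Jacobians. Our treatment of merged variables in trees is in their spirit. Theorem 5 needs none of their graphical conditions, and both our theorems also recover independent sources. Identifiability of neural networks [5, 12] is a different problem, because there the input–output map is observed and here only a distribution is.

Some of our tools are classical. The elimination of unknown functions by differentiation goes back to Darmois [4] and to work on Hilbert's thirteenth problem [19], and is applied to networks in [6]. Derivations are the standard way to exploit algebraic independence, as in [1]. Expressing genericity as the failure of a differential equation follows [8].

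Section 2 defines the networks and their unavoidable ambiguities. Section 3 contains the general theorem, and Section 4 the explicit theorem for trees. Section 5 gives examples and Section 6 concludes. Proofs are in Appendix A.

## 2. Nonlinear Hierarchical Independent Component Analysis

Fix integers $p\ge k\ge2$. A *wiring* with $N$ steps is a list $I_1,\dots,I_N$ of $k$-element subsets of $\{1,\dots,p\}$. A $C^r$ *network* with this wiring is a list of $C^r$ diffeomorphisms $G_1,\dots,G_N$ of $\mathbb R^k$, called *gates*. Starting from $x\in\mathbb R^p$, step $g$ applies $G_g$ to the coordinates in $I_g$ and leaves the others unchanged. A map of fewer than $k$ coordinates is a special case of a gate. Let $T$ be the composition of the steps. The network *represents* $\mathbf X$ if $T(\mathbf X)$ has independent components, which we call its *sources*.

We regard the inputs and outputs of the steps as functions of $x$ and call them *variables*. The $p$ variables present after step $g$ are *current at* $g$, and they form a global coordinate system on $\mathbb R^p$. Those current at $0$ are $x_1,\dots,x_p$. We write

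- $w^g$ for the vector of inputs of step $g$;
- $y_{gh}$ for the vector of outputs of step $g$ that are inputs of step $h$;
- $s_g$ for the vector of outputs of step $g$ that no later step uses. These are the sources *stored* by $g$.

The *architecture* consists of the numbers $\dim y_{gh}$ and of the step, if any, that takes each $x_i$ as an input. A *matching* of two networks is a bijection between their steps that preserves these data. A wiring is *reduced* if no step takes all its inputs from a single earlier step. Otherwise the two steps could be merged into one.

HICA has $k=2$, $N=p-1$ and linear gates. Each of its steps stores one variable, except the last, which stores two.

Suppose that $\mathbf X$ has a positive $C^r$ density. Three ambiguities are always present.

1. A diffeomorphism of $y_{gh}$ can be absorbed into $G_g$ and undone in $G_h$. A monotone transformation of a stored source can be absorbed in the same way.
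2. Suppose a step stores two sources. Transform both to standard normal variables and rotate the pair by $\pi/4$. Absorbing this map into the gate gives a $C^r$ network with the same wiring that still represents $\mathbf X$. None of its sources is a function of only one of the original two.
3. The same rotation, appended as step $N+1$, mixes any two sources. Some bound on the size of the network is therefore necessary.

## 3. Theoretical results for general networks

We first record why a source stored alone is special. The argument is the familiar uniqueness of monotone transport on the line.

**Lemma 1.** *Let $\mathbf Y$ have support $\mathbb R^d$, and let $S$ be a real variable with a positive density, independent of $\mathbf Y$. Let $b:\mathbb R^d\times\mathbb R\to\mathbb R$ be continuous, with $b(y,\cdot)$ a bijection for every $y$. If $b(\mathbf Y,S)$ is independent of $\mathbf Y$, then $b$ does not depend on $y$.*

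The main task is to recover the architecture and the intermediate variables. We do this first for formal power series over a field $\mathbb K$ of characteristic zero. Let $\mathbb F$ be the field of fractions of $\mathbb K[[x_1,\dots,x_p]]$.

A *chart* is a tuple $w$ of series with no constant term and with linearly independent linear parts. Let $\mathbb K[[w]]$ be the ring of series in $w$, and let $V(w)\subset\mathbb F^p$ be the $\mathbb F$-span of the gradients of its entries. A *differential operator in $w$* is a finite sum
$$Lu=\sum_\alpha c_\alpha\,(\partial^\alpha u)(w),\qquad c_\alpha\in\mathbb F,$$
acting on series $u$ in $\dim w$ variables. It is *non-zero* if some $c_\alpha\neq0$.

**Lemma 2.** *Let $w,z^1,\dots,z^M$ be charts, let $q_1,\dots,q_M\in\mathbb F$, and let $L$ be a non-zero differential operator in $w$. Suppose that*
$$Lu\in q_1\mathbb K[[z^1]]+\dots+q_M\mathbb K[[z^M]]$$
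*for every $u$ with no constant term. Then $V(w)\subset V(z^m)$ for some $m$.*

A *formal network* has a wiring as in Section 2. Its gates are $k$-tuples of series in $k$ variables, with no constant term and with invertible linear part. It also carries one-variable series $\rho_1,\dots,\rho_p$ with non-zero constant terms. Its *density* is
$$f=\prod_{g=1}^N J_g(w^g)\,\prod_{j=1}^p\rho_j(T_j), \tag{2}$$
where $J_g$ is the Jacobian determinant of $G_g$ and $T_j$ is the $j$th component of $T$. The network is *transcendental* if the coefficients of its gates are algebraically independent over $\mathbb Q$. No condition is placed on the $\rho_j$.

In such a network, two steps have nothing in common except the variables that pass between them.

**Lemma 3.** *In a transcendental formal network with a reduced wiring:*

*(a) $V(w^g)\ne V(w^h)$ whenever $g\neq h$;*

*(b) $\mathbb K[[w^g]]\cap\mathbb K[[w^h]]=\mathbb K[[y_{gh}]]$ whenever $g<h$;*

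*(c) $x_i\in\mathbb K[[w^h]]$ only if $x_i$ is an input of step $h$.*

From now on a tilde marks the objects of a second network. When a matching is given, we use it to label the steps of that network.

**Lemma 4.** *Suppose that a transcendental formal network with a reduced wiring and $N$ steps has the same density as a formal network with at most $N$ steps. Then there is a matching under which the linear parts of $y_{gh}$ and $\tilde y_{gh}$ span the same space, for all $g,h$.*

Only finitely many derivatives are needed for this conclusion, and it extends from one point to all of $\mathbb R^p$. This gives the main result of the paper.

**Theorem 5.** *Fix $p\ge k\ge2$ and a reduced wiring with $N\ge1$ steps. There exist an integer $r$ and a non-zero polynomial $\Pi$ in the partial derivatives of orders $1,\dots,r$ of the gates, with the following property. Write $\Pi(x)$ for its value when the derivatives of each $G_g$ are taken at $w^g(x)$.*

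*Let $\mathbf X$ have a positive $C^r$ density and be represented by a $C^r$ network with this wiring, such that*
$$\Pi(x)\neq0\quad\text{on a dense subset of }\mathbb R^p. \tag{3}$$
*Then every $C^r$ network with at most $N$ steps that represents $\mathbf X$ has exactly $N$ steps and the same architecture. Moreover, under a suitable matching:*

*(i) each $\tilde y_{gh}$ is the image of $y_{gh}$ under a diffeomorphism;*

*(ii) if step $g$ stores exactly one source, then $\tilde s_g$ is a strictly monotone function of $s_g$;*

*(iii) if step $g$ stores all its outputs, then $\tilde s_g$ is the image of $s_g$ under a diffeomorphism.*

By the second ambiguity of Section 2, statement (ii) cannot be extended to any source that is stored together with another. The theorem thus determines exactly which sources are individually identifiable.

Condition (3) involves the gates only. It holds, or fails, for all source densities at once, Gaussian ones included. The next result shows that it is generic.

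**Corollary 6.** *Fix a reduced wiring.*

*(a) Condition (3) holds on a residual set of $C^\infty$ networks, in the topology of locally uniform convergence of all derivatives.*

*(b) For real-analytic gates, (3) holds as soon as $\Pi(x)\ne0$ at one point.*

*(c) Let $m\ge\binom{r+k}{k}$, and let each gate have the form*
$$G(z)=z+c+\sum_{j=1}^m a_j\tanh(b_j^\top z+d_j),\qquad \sum_{j=1}^m\|a_j\|\,\|b_j\|<1,$$
*with its own parameters $a_j,b_j,c\in\mathbb R^k$ and $d_j\in\mathbb R$. Then (3) holds for Lebesgue-almost every choice of the parameters.*

Exact equality of distributions can be replaced by convergence.

**Corollary 7.** *Let $\mathbf X$ and its network satisfy the assumptions of Theorem 5. Let $T_n$ be networks with at most $N$ steps. Suppose that their gates and inverse gates, with all derivatives up to order $r+1$, are bounded on compact sets uniformly in $n$. Suppose also that there are product probability measures $\mu_n$ whose images under $T_n^{-1}$ converge weakly to the law of $\mathbf X$.*

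*Then $T_n$ has the true architecture for all large $n$. For every source $S$ stored alone, the largest absolute Spearman correlation between $S$ and a component of $T_n(\mathbf X)$ tends to $1$.*

**Remark 1.** The proof gives no useful bound on $r$ and no formula for $\Pi$. Special gates, linear ones for instance, may violate (3). The next section avoids both limitations for the architecture of HICA.

## 4. Explicit conditions for trees

Let $\mathbf Z=(Z_1,\dots,Z_m)$, with $m\geq3$, be a vector of active variables. A *merge* of $Z_i$ and $Z_j$ is a homeomorphism $(\tau,\sigma)$ of $\mathbb R^2$ such that $S=\sigma(Z_i,Z_j)$ is independent of the vector formed by $Y=\tau(Z_i,Z_j)$ and the other active variables.

At the population level, nonlinear HICA starts from $\mathbf Z=\mathbf X$ and repeats three operations:

1. find any pair of active variables that admits a merge;
2. store $S$;
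3. replace the pair by $Y$.

It stops when two active variables remain or when no merge exists. We call the outcome a *run*.

A run produces a binary forest with leaves $1,\dots,p$ and $K\ge2$ roots. Each node $v$ carries a variable $Y_v$, with $Y_i=X_i$ at the leaves. Each internal node also carries a stored variable $S_v$. The stored variables are independent of one another and of the vector of roots. The roots may be dependent, like the latent components in Scenarios B and D of [17].

The existence of a merge constrains the density. For smooth merges, the last assertion below is the analogue of the differential constraint on tree functions in [6].

**Lemma 8.** *Let $\mathbf Z$ have a positive $C^\infty$ density $e^\ell$, and let $(\tau,\sigma)$ be a merge of $Z_i$ and $Z_j$. For each $n\notin\{i,j\}$ and each value of the coordinates other than $z_i,z_j$, the function $\partial_n\ell$ is constant on the level curves of $\tau$. Consequently, at any given $(z_i,z_j)$, the vectors $(\partial_i\partial_n\ell,\ \partial_j\partial_n\ell)$ all lie on one line through the origin as $n$ and the other coordinates vary.*

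Call a positive $C^\infty$ density $q$ on $\mathbb R^2$ *rigid* if there is no open rectangle on which
$$\log q(y,z)=A(y)+B(z)+F\big(a(y)+b(z)\big), \tag{4}$$
with $A,B,F,a,b$ smooth and $a',b'$ nowhere zero. Independent pairs and Gaussian pairs have the form (4).

Call a run *regular* if the following hold.

- $\mathbf X$ has a positive $C^\infty$ density, and every merge is a $C^\infty$ diffeomorphism.
- Both partial derivatives of every $\tau$ are non-zero on a dense set.
- $(Y_v,Y_{v'})$ has a rigid density whenever $v,v'$ are siblings or are two roots, unless both are leaves.

**Theorem 9.** *If $\mathbf X$ has one regular run, then every run yields the same forest. Its variables $\tilde Y_v$ and $\tilde S_v$ are strictly monotone functions of $Y_v$ and $S_v$, respectively.*

The other runs need not be smooth or regular, and no bound on their size is assumed. In particular the order in which mergeable pairs are chosen does not matter.

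**Remark 2.** Rigidity can be checked by differentiation. Let $U=\partial_y\partial_z\log q$ be the local dependence function of [7]. Where $U\ne0$, set
$$\kappa=\frac{\partial_y\partial_z\log|U|}{U},\qquad \lambda=\frac{\partial_y\kappa\;\partial_z\kappa}{U}.$$
Under (4) we have $U=F''(a+b)\,a'b'$, so $\kappa$ and $\lambda$ are both functions of $a(y)+b(z)$. Hence $q$ is rigid if $U$ and the Jacobian determinant of $(\kappa,\lambda)$ are non-zero on a dense set.

## 5. Examples

*Regular runs exist on every binary tree.* Take
$$q(y,z)\propto\exp\big(y^2z/2+yz^3/3-y^6-z^6\big).$$
Then $U=y+z^2$, $\kappa=-2z/U^3$ and $\lambda=6\kappa/U^5-9\kappa^3$. Where $U\neq0$ and $z\ne0$, the pair $(\kappa,\lambda)$ determines $U$, then $z$, then $y$. It is therefore not a function of $a(y)+b(z)$ on any rectangle, and $q$ is rigid.

Give the density $q$ to the two roots and to every pair of siblings, working from the top down. At an internal node $v$, let $Y_v$ be the increasing function of the sum of its children that has the required law. Let $S_v$ be the normal score of the first child, conditional on that sum. This defines a $C^\infty$ diffeomorphism of $\mathbb R^2$. Its inverse generates the children from $Y_v$ and an independent standard normal variable.

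*Rigidity cannot be dropped.* Let $F$ be smooth and bounded, and let $\mathbf X\in\mathbb R^3$ have density proportional to
$$\exp\big(-\|x\|^2/2+F(x_1+x_2+x_3)\big).$$
Then $X_1-X_2$ is independent of $(X_1+X_2,X_3)$, and the latter pair has the form (4). By symmetry, three different trees are obtained.

*Other wirings.* Theorem 5 also covers networks with overlapping supports, and networks in which every observed variable depends on every source. Table 1 lists some consequences.

**Table 1.** Individually identifiable sources under the assumptions of Theorem 5. In every case the architecture and the vectors $y_{gh}$ are identified.

| Wiring | Individually identifiable sources |
|---|---|
| Binary tree, as in HICA | $p-2$ |
| Any reduced pairwise wiring in which only the last step stores both outputs | $p-2$ |
| Butterfly on $p=2^d$ variables | none; the $p/2$ final pairs are identified as pairs |
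| Tree with $k\ge3$, each step passing on at most one variable | none |

## 6. Conclusion

A nonlinear ICA of two variables identifies nothing, yet a generic network of such steps determines its own architecture and intermediate variables. This holds for reduced wirings and positive smooth densities, among smooth networks of no larger size. It also determines every source that is stored alone, and no source stored with another. For trees of non-degenerate merges, the explicit condition of rigidity gives uniqueness among all runs, with dependent roots allowed.

We have treated noiseless invertible models only. Corollary 7 gives consistency, but neither a rate nor an efficient algorithm. Rates, algorithms, observation noise and a bound on the order $r$ remain open.

## Appendix A: Proofs

PROOF OF LEMMA 1. Each $b(y,\cdot)$ is strictly monotone. By continuity the direction is the same for all $y$, say increasing. Let $H$ and $\tilde H$ be the distribution functions of $S$ and $b(\mathbf Y,S)$.

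By independence, $b(y,S)$ has distribution function $\tilde H$ for almost every $y$ under the law of $\mathbf Y$. For such $y$ we have $\tilde H(b(y,s))=H(s)$ for all $s$. Thus $\tilde H$ is continuous and strictly increasing, and $b(y,\cdot)=\tilde H^{-1}\circ H$. These $y$ are dense, so the equality holds for all $y$. □

PROOF OF LEMMA 2. Suppose that $V(w)\not\subset V(z^m)$ for every $m$. By linear algebra over $\mathbb F$, there are vector fields $\xi_m=\sum_i\xi_{mi}\partial_i$, with $\xi_{mi}\in\mathbb F$, that annihilate every entry of $z^m$ but not every entry of $w$.

Take a term $q\,\mathbb K[[z^m]]$ with $q\neq0$, and set $E\phi=\xi_m(\phi/q)$. Then $E$ has the following effects.

- It annihilates this term.
- It maps any other term $\hat q\,\mathbb K[[z^m]]$ with the same chart into $(E\hat q)\,\mathbb K[[z^m]]$.
- By the chain rule, it maps a term with another chart into a finite sum of terms with that chart.

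Moreover $EL$ is again a non-zero differential operator in $w$. Indeed, let $P(\zeta)\in\mathbb F[\zeta]$ be the principal symbol of $L$, that is, the part of highest degree of $\sum c_\alpha\zeta^\alpha$. The principal symbol of $EL$ is
$$q^{-1}P(\zeta)\sum_i\xi_m(w_i)\zeta_i\neq0.$$

By repeating this operation we remove all terms with chart $z^1$, then all terms with chart $z^2$, and so on. A chart that has been removed never returns. After finitely many operations we obtain a non-zero operator $L^*$ that annihilates every $u$ with no constant term.

Write $t_1,t_2,\dots$ for the arguments of $u$. The operator $v\mapsto L^*(t_1v)$ annihilates every series $v$. It is non-zero, since its principal symbol is $w_1$ times that of $L^*$. Let $c_\alpha$ be a non-zero coefficient of this operator with $|\alpha|$ minimal. Applying the operator to $v=t^\alpha$ gives $\alpha!\,c_\alpha\ne0$, a contradiction. □

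The next two proofs use two standard facts.

First, if $V(w)\subset V(z)$, then the entries of $w$ lie in $\mathbb K[[z]]$. To see this, complete $z$ to a formal coordinate system. The derivatives of $w$ along the added coordinates vanish, and the characteristic is zero.

Second, in characteristic zero, any assignment of values in $\mathbb K$ to a family that is algebraically independent over $\mathbb Q$ extends to a derivation $D$ of $\mathbb K$ [14, Ch. VIII, §5]. Acting on coefficients, $D$ becomes a derivation of power series. It commutes with partial derivatives, satisfies $Dx_i=0$, and obeys the chain rule
$$D\big(\phi(w)\big)=(D\phi)(w)+\sum_i(\partial_i\phi)(w)\,Dw_i. \tag{5}$$

Consider a transcendental network, an output $a$ of step $m$, and a series $u$ in $k$ variables with no constant term. By the second fact there is a derivation $D$ that sends the component of $G_m$ defining $a$ to $u$, and all other components of all gates to zero. We say that $D$ *perturbs $a$ by $u$*. By (5), $Da=u(w^m)$. If $a$ is an input of step $h$, then $D$ annihilates every other variable created before step $h$.

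PROOF OF LEMMA 3. (a) Suppose that $V(w^g)=V(w^h)$ with $g<h$, and choose such a pair with $h$ minimal. Let $z$ be the outputs of step $g$, so that $\mathbb K[[z]]=\mathbb K[[w^g]]$. Every input $a$ of step $h$ can be written as $a=\phi(z)$.

Suppose that $a$ is created at a step $m$ with $g<m<h$. Perturb $a$ by $u=t_i$. Since $Dz=0$, we get $w^m_i=(D\phi)(z)$. This holds for each $i$, so $V(w^m)=V(w^g)$, against the minimality of $h$.

Hence all inputs of step $h$ are current at $g$. The current variables form a chart, so a current variable that is a series in $z$ is an entry of $z$. Step $h$ therefore takes all its inputs from step $g$, and the wiring is not reduced.

(b) and (c). For (b), let $z$ be the outputs of step $g$. For (c), let $z=(x_i)$ and $g=0$. Suppose that $\phi=\phi_1(z)=\phi_2(w^h)$.

Let $a$ be an input of step $h$ created at a step $m>g$, and perturb $a$ by $u$. The derivation annihilates $z$ and the other inputs of step $h$. By (5),
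$$(\partial_a\phi_2)(w^h)\;u(w^m)=(D\phi_1)(z)-(D\phi_2)(w^h).$$
This holds for every $u$ with no constant term. If $\partial_a\phi_2\neq0$, Lemma 2 gives $V(w^m)\subset V(z)$ or $V(w^m)\subset V(w^h)$. Both are excluded by (a), or by $k\geq2$ when $z=(x_i)$.

Thus $\phi_2$ involves only inputs of step $h$ that are current at $g$. These inputs and the entries of $z$ belong to one chart. So $\phi$ is a series in the entries of $z$ that are inputs of step $h$. This proves (b), whose reverse inclusion is clear. Taking $\phi=x_i$ proves (c). □

PROOF OF LEMMA 4. We first locate each step of the first network in the second. Fix a step $m$ and one of its outputs $a$, and let $D$ perturb $a$ by $u$. We compute $Df/f$ from the two expressions (2).

In the first network, (5) shows that $D$ maps each variable to a multiple of $u(w^m)$, with a factor that does not depend on $u$ or $D$. Also $DJ_g=0$ for $g\ne m$, while $DJ_m=\sum_iC_i\,\partial_iu$. Here the $C_i$ are the cofactors of one row of the Jacobian matrix of $G_m$, and they are not all zero. Therefore
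$$\frac{Df}{f}=Lu+\sum_j\frac{(D\rho_j)(T_j)}{\rho_j(T_j)},\qquad Lu=\frac{\sum_i(C_i\,\partial_iu)(w^m)}{J_m(w^m)}+c\,u(w^m),$$
where $c$ does not depend on $u$ or $D$. The operator $L$ is non-zero, and the $j$th term of the sum lies in $\mathbb K[[T_j]]$.

In the second network we have no control over the action of $D$ on the coefficients. However, by (5) and induction on the steps, $D$ maps each variable to a finite sum of terms $q\cdot(D\tilde G_{h,i})(\tilde w^h)$. The factors $q$ are built from derivatives of the gates and do not depend on $D$. Applying (5) to (2), we find that $Df/f$ lies in a fixed finite sum of sets of the forms $q\,\mathbb K[[\tilde w^h]]$ and $\mathbb K[[\tilde T_j]]$.

Comparing the two expressions, Lemma 2 applies to $L$. Since $V(w^m)$ has dimension $k\ge2$, it is not contained in $V(T_j)$ or $V(\tilde T_j)$. Hence $V(w^m)=V(\tilde w^h)$ for some step $h$ of the second network.

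By Lemma 3(a), different steps $m$ give different steps $h$. The second network therefore has exactly $N$ steps. We label them so that $\mathbb K[[\tilde w^g]]=\mathbb K[[w^g]]$ for every $g$. This labelling need not respect their order.

We next compare the connections. If $x_i$ is an input of step $g$ in the second network, Lemma 3(c) shows that it is so in the first.

For two steps $g\neq h$, let $y$ and $\tilde y$ be the variables that pass between them in the two networks, in either direction. The entries of $\tilde y$ lie in $\mathbb K[[\tilde w^g]]\cap\mathbb K[[\tilde w^h]]$. By Lemma 3(b) they are series in $y$. Since $\tilde y$ is a chart, $\dim\tilde y\le\dim y$.

Each network has $kN$ inputs in total, and each input is either observed or passes between two steps. So none of the preceding comparisons can be strict. The observed variables enter at the same steps, $\dim\tilde y=\dim y$, and the linear parts of $y$ and $\tilde y$ span the same space.

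It remains to compare directions. The two networks define two acyclic orientations of one multigraph on the steps, with the same in-degrees. Consider the edges on which they disagree, directed as in the first network. At every step, as many of these edges enter as leave. If there were any such edge, they would contain a directed cycle. So the orientations agree, and our labelling is a matching. □

PROOF OF THEOREM 5. *Reduction to finitely many derivatives.* Fix a second wiring with at most $N$ steps; there are finitely many. Let $\theta$ be indeterminates standing for the coefficients of the gates of the first network. Let $\eta$ stand for the coefficients of the gates of the second network and of all the $\rho_j$ and $\tilde\rho_j$. Equating the coefficients of the two densities (2) gives countably many polynomial equations. They generate an ideal $\mathfrak a$ of $\mathbb Q[\theta,\eta]$.

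Let $\Delta$ be the product of the determinants of the linear parts of all gates and of the constant terms of all the $\rho_j,\tilde\rho_j$. Assume $\Delta\ne0$. A matching fails the conclusion of Lemma 4 exactly when, for some $g,h$, the matrix formed by the linear parts of $y_{gh}$ and $\tilde y_{gh}$ has a non-zero minor of order $\dim y_{gh}+1$.

Multiply $\Delta$ by one such minor for each matching, in all possible ways. If there is no matching, take $\Delta$ itself. This gives finitely many polynomials $Q$. A pair of formal networks fails the conclusion of Lemma 4 exactly when one of the $Q$ is non-zero at its coefficients.

For each $Q$, we claim that $\mathfrak a$ meets the multiplicative set
$$\{P(\theta)\,Q^e:\ 0\ne P\in\mathbb Q[\theta],\ e\ge0\}.$$
Otherwise some prime ideal $\mathfrak p\supset\mathfrak a$ is disjoint from this set. Let $\mathbb K$ be the field of fractions of $\mathbb Q[\theta,\eta]/\mathfrak p$. It has characteristic zero. In $\mathbb K$ the $\theta$ are algebraically independent, the two densities agree, and $Q\ne0$. This contradicts Lemma 4.

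So for each $Q$ there is a non-zero $P_Q(\theta)$ such that some $P_QQ^e$ is a combination of finitely many of the equations. Let $\Pi$ be the product of all the $P_Q$, over all second wirings. Choose $r\geq2$ larger than the order of every coefficient that appears in these finitely many identities and equations.

Now take two real $C^r$ networks as in the theorem. The sources of each have a positive $C^{r-1}$ joint density that is a product, so each source has a positive $C^{r-1}$ density. By the change of variables formula, the density of $\mathbf X$ is given by (2) for both networks, once a constant sign is absorbed into $\rho_1$ or $\tilde\rho_1$.

Fix $x$, and centre every variable at its value at $x$. The Taylor coefficients then satisfy the finitely many equations used above, and $\Delta\neq0$. If $\Pi(x)\ne0$, every $Q$ vanishes. Hence there is a matching $\iota$ such that
$$\text{the gradients of }y_{gh}\text{ and of }\tilde y_{\iota(g)\iota(h)}\text{ span the same space at }x,\ \text{for all }g,h. \tag{6}$$
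In particular, the second network has $N$ steps and the same architecture.

*One matching works everywhere.* Let $E_\iota$ be the set of points at which (6) holds. It is closed, because the gradients are continuous and have full rank. By (3), the finitely many sets $E_\iota$ cover a dense set, so they cover $\mathbb R^p$.

They are also disjoint. Let $\iota\ne\iota'$, and let $h$ be the first step with $\iota(h)\ne\iota'(h)$. Step $h$ has no observed input, since such an input would force $\iota(h)=\iota'(h)$. So $y_{gh}$ is non-empty for some $g<h$, and $\iota(g)=\iota'(g)$. The vectors $\tilde y_{\iota(g)\iota(h)}$ and $\tilde y_{\iota(g)\iota'(h)}$ are disjoint sets of outputs of one step. Their gradients are jointly independent, so (6) cannot hold for both matchings at the same point.

Since $\mathbb R^p$ is connected, $E_\iota=\mathbb R^p$ for one $\iota$. We use it to label the second network.

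*Variables and sources.* Use the variables current at $g$ as global coordinates. By (6), the derivatives of $\tilde y_{gh}$ along the coordinates outside $y_{gh}$ vanish. So $\tilde y_{gh}$ is a $C^r$ function of $y_{gh}$. By symmetry the converse holds too, and both vectors take every value in $\mathbb R^{\dim y_{gh}}$. This proves (i).

It follows that the inputs of step $g$ in the two networks are related by a diffeomorphism, and therefore so are the outputs. If all outputs are stored, this is (iii).

Suppose instead that step $g$ stores one source, and let $y$ collect its other outputs. By (i), $\tilde y$ is a diffeomorphic image of $y$. Hence $\tilde s_g=b(y,s_g)$, with $b$ continuous and each $b(y,\cdot)$ a bijection.

The later steps do not touch $s_g$, so $y$ is a function of the other sources. Thus $s_g(\mathbf X)$ is independent of $y(\mathbf X)$. For the same reason $\tilde s_g(\mathbf X)$ is independent of $\tilde y(\mathbf X)$, hence of $y(\mathbf X)$. Lemma 1 gives (ii). □

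PROOF OF COROLLARY 6. (a) For fixed $x$, the condition $\Pi(x)\neq0$ is open. To see that it is dense, add to each $G_g$ a small polynomial of degree at most $r$ that vanishes at $w^g(x)$, multiplied by a compactly supported smooth function equal to one near that point. The gates remain diffeomorphisms and the points $w^g(x)$ do not move. The derivatives of orders $1,\dots,r$ at those points fill a neighbourhood of their original values. A non-zero polynomial cannot vanish on an open set. Now intersect over $x\in\mathbb Q^p$.

(b) The function $x\mapsto\Pi(x)$ is analytic.

(c) Each gate is the identity plus a contraction, so it is an analytic diffeomorphism. The parameter set is open and star-shaped, and $\Pi(0)$ is an analytic function on it. By (b), it suffices to show that this function is not identically zero.

The Taylor polynomials of degree $r$ at $0$ of the functions $\tanh(b^\top z+d)$ span all polynomials of degree at most $r$. Indeed, a linear functional annihilating them gives an identity
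$$\sum_{i=0}^r\tanh^{(i)}(d)\,P_i(b)=0,$$
where $i!\,P_i(b)$ is its value on $(b^\top z)^i$. The $P_i$ are homogeneous of different degrees, and no derivative of $\tanh$ vanishes identically. So every $P_i$ is zero, and so is the functional.

Choose the pairs $(b_j,d_j)$ so that their Taylor polynomials span. Let the $a_j$ vary near zero, and choose $c$ so that $G(0)=0$. Then $w^g(0)=0$ for every $g$, and the derivatives of the gates at $0$ fill an open set. Hence $\Pi(0)\neq0$ for some parameters. □

PROOF OF COROLLARY 7. Take any subsequence. By the Arzelà–Ascoli theorem it has a further subsequence along which the wiring is constant and the gates and their inverses converge in $C^r$ on compact sets. The limit is a $C^r$ network $\tilde T$ with at most $N$ steps.

Since $T_n\to\tilde T$ locally uniformly, $\mu_n$ converges weakly to the law of $\tilde T(\mathbf X)$. This law is therefore a product, and Theorem 5 applies to $\tilde T$. In particular, the constant wiring has the true architecture.

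By (ii), some component of $T_n(\mathbf X)$ converges almost surely to a strictly monotone function of $S$. The limit has a continuous distribution function, so the distribution functions converge uniformly. The Spearman correlation therefore tends to $\pm1$. As the initial subsequence was arbitrary, both claims follow. □

PROOF OF LEMMA 8. Let $\mathbf W$ collect the other active variables. Since $S$ is independent of $(Y,\mathbf W)$, the conditional law of $\mathbf W$ given $(Z_i,Z_j)$ is almost surely a function of $Y$. This law has a continuous density proportional to $e^{\ell(z_i,z_j,\cdot)}$. Hence, for fixed $\omega,\omega'$, the continuous function
$$\ell(z_i,z_j,\omega)-\ell(z_i,z_j,\omega')$$
agrees almost surely with a function of $Y$.

In the coordinates $(\tau,\sigma)$, the law of $(Z_i,Z_j)$ is a product measure with full support. By Fubini's theorem and continuity, the displayed function does not depend on $\sigma$. Differentiating in $\omega$ gives the first claim.

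If two of the functions $\partial_n\ell(\cdot,\cdot,\omega)$ had independent gradients at a point, together they would be injective near that point. This is impossible, since both are constant on a curve through it. □

PROOF OF THEOREM 9. Consider a second run. We show by induction that at each stage its active variables are strictly monotone functions of $\mathbf Z=(Y_u)_{u\in\mathcal A}$. Here $\mathcal A$ is a set of nodes of the regular forest that contains exactly one node on the path from each leaf to its root. These functions are homeomorphisms of $\mathbb R$. Absorbing them into the next merge, we may assume that the active variables are $\mathbf Z$ itself.

The roots and stored variables of the regular run are a diffeomorphic image of $\mathbf X$. So each stored variable, and the vector of roots, has a positive smooth density. The same is then true of $\mathbf Z$, which is a diffeomorphic image of the roots and of the variables stored above $\mathcal A$.

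Let the next merge $(\tilde\tau,\tilde\sigma)$ act on $i,j\in\mathcal A$.

*The nodes $i$ and $j$ are siblings.* Suppose first that both are roots. Since at least three variables are active, $K\ge3$. The other roots are functions of the other active variables, so the merge is also a merge for the vector of roots. This contradicts the fact that the regular run stopped.

Suppose next that $i,j$ are neither siblings nor both roots. Then there are nodes $v,v'$, siblings or two roots, such that, after possibly exchanging $i$ and $j$, node $i$ is strictly below $v$ and node $j$ is below or equal to $v'$. Choose another node $n\in\mathcal A$ below $v$.

Discard the active variables that are not at or below $v$ or $v'$. The merge remains a merge for the smaller vector. That vector is a diffeomorphic image of $(Y_v,Y_{v'})$ and of stored variables independent of this pair. Its log-density is therefore
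$$\ell=\log q(y_v,y_{v'})+\ell_v+\ell_{v'},$$
where $q$ is the rigid density of $(Y_v,Y_{v'})$. The functions $y_v,\ell_v$ depend only on the coordinates under $v$, and $y_{v'},\ell_{v'}$ only on those at or under $v'$. With $U$ the mixed derivative of $\log q$,
$$u:=\partial_n\partial_j\ell=U(y_v,y_{v'})\,\partial_ny_v\,\partial_jy_{v'},\qquad \partial_i\partial_j\ell=U(y_v,y_{v'})\,\partial_iy_v\,\partial_jy_{v'}.$$

By rigidity, $U\ne0$ on a dense open set. Each of $\partial_ny_v$, $\partial_iy_v$ and $\partial_jy_{v'}$ is a product, possibly empty, of partial derivatives of the functions $\tau$, evaluated at pairs of siblings. These pairs, and $(y_v,y_{v'})$, are submersions of $z$. Preimages of dense open sets under submersions are dense and open. So there is a point at which all these factors are non-zero.

Near this point, set $\alpha=\partial_iy_v/\partial_ny_v$ and $\gamma=\partial_i\partial_n\ell/u$. Then $\alpha\neq0$ and $\alpha$ does not depend on $z_j$. By Lemma 8, $\gamma$ does not depend on $z_n$. Computing $\partial_i\partial_j\partial_n\ell$ in two ways gives
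$$\partial_n(\alpha u)=\partial_j(\gamma u). \tag{7}$$

Freeze all coordinates except $z_n$ and $z_j$, so that $\alpha=\alpha(z_n)$ and $\gamma=\gamma(z_j)$. Let $a$ be a primitive of $1/\alpha$. On a smaller rectangle, one of two cases holds.

- If $\gamma$ is nowhere zero, let $b$ be a primitive of $1/\gamma$. In the coordinates $(a,b)$, equation (7) says that the two partial derivatives of $\alpha\gamma u$ are equal. So $\alpha\gamma u=\chi(a+b)$ for a smooth $\chi$.
- If $\gamma$ is identically zero, $\alpha u$ is a non-vanishing function of $z_j$ alone. Let $b$ be a primitive of it, and set $\chi=1$.

In both cases $u=\chi(a+b)\,a'b'$. Locally, $y_v$ is an invertible function of $z_n$, and $y_{v'}$ is an invertible function of $z_j$. So $U$ has the same form in the coordinates $(y_v,y_{v'})$. Integrating twice gives (4), with $F''=\chi$. This contradicts rigidity.

*The merge is the regular one.* Let $v$ be the parent of $i$ and $j$, and let $(\tau,\sigma)$ be its regular merge. Let $\mathbf W$ collect the other active variables. Since $S_v$ is independent of $(Y_v,\mathbf W)$, the log-density of $\mathbf Z$ is
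$$\psi\big(\tau(z_i,z_j),\omega\big)+\text{a function of }(z_i,z_j),$$
where $e^\psi$ is the density of $(Y_v,\mathbf W)$.

The image under $\tau$ of a level curve of $\tilde\tau$ is an interval $I$. By Lemma 8, $\nabla_\omega\psi(y,\omega)$ does not depend on $y\in I$. Suppose that $I$ has interior points. Then $Y_v$ and $\mathbf W$ are independent conditionally on $Y_v\in I$. Let $v'$ be the sibling of $v$, or another root if $v$ is a root. As $Y_{v'}$ is a function of $\mathbf W$, the density of $(Y_v,Y_{v'})$ is a product on $I\times\mathbb R$. This contradicts rigidity.

So every level curve of $\tilde\tau$ lies in a level curve of $\tau$. Parametrize the first by $\tilde\sigma$ and the second by $\sigma$. The inclusion becomes a proper continuous injection of $\mathbb R$ into $\mathbb R$, which must be onto. Hence the level curves coincide, and $\tilde\tau$ is a homeomorphic function of $\tau$.

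It follows that $\tilde S_v=b(Y_v,S_v)$, with $b$ continuous and each $b(y,\cdot)$ a bijection. Since $\tilde S_v$ is independent of $\tilde Y_v$, hence of $Y_v$, Lemma 1 shows that $\tilde S_v$ is a strictly monotone function of $S_v$. This completes the induction step.

*Termination.* If $\mathcal A$ contains a node that is not a root, a deepest such node has its sibling in $\mathcal A$. At least three variables are then active, and the regular merge of these siblings is available. So the second run continues until $\mathcal A$ is the set of roots. There it stops, as the regular run did. □
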